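\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\head}[1]{\par\vspace{.3cm}\noindent{\bf #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eop}{\hfill$\Box$}
\begin{document}

\begin{center}
{\large\bf The exact range of convergence for the split general\\
quasi-variational inequality problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} Kazmi proved that a projection algorithm for the split general
quasi-variational inequality problem converges strongly when the constraint sets move
slowly enough. We determine exactly for which constants, and for which coupling
operators, a strongly convergent algorithm exists on a separable Hilbert space. In
infinite dimensions the answer is a list of five cases. Only one of them is the
classical contraction regime, and in three of them one constraint set may move
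arbitrarily fast. A single algorithm converges in all five cases. Outside the list,
every algorithm, even a randomized one, fails to converge weakly to the solution of
some uniquely solvable problem. We also give a method with two projections per step
which covers three of the cases, and which converges linearly under a joint condition
that allows both inequalities to lie outside the contraction regime.

\head{Keywords:} Split general quasi-variational inequality problem, strong
convergence, necessary and sufficient conditions, randomized algorithms,
semi-Fredholm operator.

\head{1. Introduction}

\vspace{.3cm}
In what follows $H_1$ and $H_2$ are nonzero real Hilbert spaces, $A:H_1\to H_2$ is a
bounded linear operator with adjoint $A^*$, and $i$ ranges over $\{1,2\}$. For every
$x\in H_i$, the set $C_i(x)\subseteq H_i$ is nonempty, closed and convex.

Given $f_1:H_1\to H_1$, the {\it quasi-variational inequality problem} (QVIP) asks for
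a point $x^*\in C_1(x^*)$ with
\[
\ip{f_1(x^*)}{x-x^*}\ge0\qquad\forall x\in C_1(x^*).\tag{1.1}
\]
For constant $C_1$ this is the variational inequality of Stampacchia [1]. Moving sets
come from impulse control [2]. Censor, Gibali and Reich [3] linked two variational
inequalities through a linear operator, and Kazmi [4] combined the two models. Given
$f_i,g_i:H_i\to H_i$, his {\it split general quasi-variational inequality problem}
(SpGQVIP) asks for $x^*\in H_1$ such that
\begin{align*}
g_1(x^*)&\in C_1(x^*), & \ip{f_1(x^*)}{x-g_1(x^*)}&\ge0\quad\forall x\in C_1(x^*),\tag{1.2a}\\
g_2(Ax^*)&\in C_2(Ax^*), & \ip{f_2(Ax^*)}{z-g_2(Ax^*)}&\ge0\quad\forall z\in C_2(Ax^*).\tag{1.2b}
\end{align*}
We write $\Gamma$ for its solution set. The case $g_i=I$ is the {\it split
quasi-variational inequality problem} (SpQVIP).

In [4], $f_i$ is $\beta_i$-Lipschitz and $\alpha_i$-strongly monotone with respect to
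$g_i$, the projection onto $C_i(x)$ is $\nu_i$-Lipschitz in $x$, and
$\Gamma\ne\emptyset$. Put
\[
q_i=\nu_i\beta_i/\alpha_i .
\]
The main result [4, Theorem 3.1] gives strong convergence under numerical conditions
that force $q_1<1$ (see Remark 3.1). For QVIP(1.1), the condition $q_1<1$ is due to
Nesterov and Scrimali [6], who improved a condition of Noor and Oettli [5]. Wachsmuth
[7] showed that it is sharp for unique solvability, and relaxed it for gradient
operators and translated sets. The global linear convergence results for recent
methods [8, 9] also restrict the movement of the set.

Loss of uniqueness does not rule out a convergent algorithm, however, and in a split
problem one inequality may supply what the other lacks. In this paper we find the exact
range in which the conclusion of Kazmi's theorem can be achieved. Let $H_1$ be separable
and infinite-dimensional. We prove that {\it an algorithm converging strongly to a
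solution of every solvable SpGQVIP with given constants and given $A$ exists if and
only if at least one of the following holds:}
\begin{enumerate}\itemsep0pt
\item[(a)] $q_1<1$;
\item[(b)] $q_1=1$ and $q_2\le1$;
\item[(c)] $q_2<1$ and $A$ is injective;
\item[(d)] $q_1=1$ and $A$ is compact;
\item[(e)] $q_2<1$ and $A$ has closed range and finite-dimensional kernel.
\end{enumerate}
There is no restriction on $\nu_1$ in (c) and (e), and none on $\nu_2$ in (d). The
dependence on $A$ is delicate. If $q_2<1<q_1$, a convergent algorithm exists for each
of the operators ${\rm diag}(1,\frac12,\frac13,\dots)$ and ${\rm diag}(0,1,1,\dots)$
on $\ell^2$, but none exists for their product.

Case (a) is essentially the result of [6]. Case (b) reduces to a split common fixed
point problem for two implicitly given nonexpansive maps, a type of problem studied in
[10, 11]. To our knowledge, the remaining cases, the converse, and the joint condition
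of Theorem 3.1 are new. Lower bounds for fixed points such as [12] count the evaluations
needed for a given accuracy, whereas our converse excludes convergence at any speed. In
this respect it is closer to work on the solvability complexity index [13] and on the
computational content of fixed point theorems [14].

\head{2. Iterative algorithms}

\vspace{.3cm}
Let $P_C$ denote the metric projection onto a nonempty closed convex set $C$. It is
monotone and nonexpansive, and for every $t>0$,
\[
u\in C\ \text{ and }\ \ip{v}{w-u}\ge0\ \ \forall w\in C
\quad\Longleftrightarrow\quad u=P_C(u-tv).\tag{2.1}
\]
We fix positive constants $\alpha_i,\beta_i,\delta_i,\nu_i$ with
$\alpha_i\le\beta_i\delta_i$. Without this inequality no data satisfy the next
assumption.

\head{Assumption 2.1.} The map $f_i$ is $\beta_i$-Lipschitz, the map $g_i$ is
$\delta_i$-Lipschitz and onto, and for all $x,\bar x,z\in H_i$,
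\begin{gather*}
\ip{f_i(x)-f_i(\bar x)}{g_i(x)-g_i(\bar x)}\ge\alpha_i\|x-\bar x\|^2,\\
\|P_{C_i(x)}(z)-P_{C_i(\bar x)}(z)\|\le\nu_i\|x-\bar x\|.
\end{gather*}

Instead of surjectivity, [4] requires $g_i-I$ to be $\sigma_i$-strongly monotone. That
requirement is stronger, since a strongly monotone Lipschitz map is onto. It also forces
$\delta_i\ge1+\sigma_i$. Our counterexamples have $g_i=\delta_iI$, so they satisfy it
for every admissible $\sigma_i$. Set
\[
\kappa_i=\frac{\beta_i}{\alpha_i},\qquad \rho_i=\frac{\alpha_i}{\beta_i^2},\qquad
\theta=\max_i\sqrt{1-(\kappa_i\delta_i)^{-2}}<1,
\]
so that $q_i=\kappa_i\nu_i$. By the Cauchy--Schwarz inequality,
\[
\|x-\bar x\|\le\kappa_i\|g_i(x)-g_i(\bar x)\|,\tag{2.2}
\]
and hence $g_i$ is a bijection. For $g_i=I$, the Lipschitz bound in the next lemma is
that of [6].

\head{Lemma 2.1.} {\it Let Assumption 2.1 hold. For $x\in H_i$, the map
\[
\Phi_{i,x}(u)=P_{C_i(x)}\big(u-\rho_if_i(g_i^{-1}(u))\big)
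\]
is a $\theta$-contraction of $H_i$. Write its fixed point as $g_i(T_ix)$. Then
\[
\|T_ix-T_i\bar x\|\le\kappa_i\sup_z\|P_{C_i(x)}(z)-P_{C_i(\bar x)}(z)\|
\le q_i\|x-\bar x\|,\tag{2.3}
\]
and $\Gamma=\{x\in H_1:\ T_1x=x,\ T_2Ax=Ax\}$.}

\head{Proof.} We omit the index $i$. For two points $y,\bar y$ write
$\Delta f=f(y)-f(\bar y)$ and $\Delta g=g(y)-g(\bar y)$. The first assertion follows from
\[
\|\Delta g-\rho\Delta f\|^2\le\|\Delta g\|^2-\kappa^{-2}\|y-\bar y\|^2
\le\theta^2\|\Delta g\|^2 .
\]
By (2.1), $Tx$ is the only point $y$ such that $g(y)\in C(x)$ and
$\ip{f(y)}{w-g(y)}\ge0$ for all $w\in C(x)$. This gives the description of $\Gamma$.

Now take $y=Tx$ and $\bar y=T\bar x$, and let $\ell$ be the supremum in (2.3). For
$t>0$ put $w_t=P_{C(\bar x)}(g(y)-tf(y))$. By (2.1),
\[
g(y)=P_{C(x)}(g(y)-tf(y)),\qquad g(\bar y)=P_{C(\bar x)}(g(\bar y)-tf(\bar y)).
\]
The first identity gives $\|w_t-g(y)\|\le\ell$. The second, with the monotonicity of
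$P_{C(\bar x)}$, gives $\ip{w_t-g(\bar y)}{\Delta g-t\Delta f}\ge0$. Therefore
\[
\ip{\Delta g}{\Delta g-t\Delta f}\ge-\ell\|\Delta g-t\Delta f\|.
\]
Dividing by $t$ and letting $t\to\infty$, we get
$\ip{\Delta g}{\Delta f}\le\ell\|\Delta f\|$. Hence
$\alpha\|y-\bar y\|^2\le\ell\beta\|y-\bar y\|$, which is (2.3).\eop

\vspace{.3cm}
Like the algorithm of [4], our first algorithm uses two projections and one inversion
of each $g_i$ per step. The difference is that $y^n$ and $z^n$ are carried over from
step to step, so that they track $T_1x^n$ and $T_2Ax^n$. The term $\varepsilon_nx^n$ is
the iterative regularization of [15, 16].

\head{Iterative algorithm 2.1.} Choose weights $\lambda_1,\lambda_2\ge0$, numbers
$a_n>0$ and $\varepsilon_n\ge0$, and points $x^0,y^0\in H_1$, $z^0\in H_2$. For
$n\ge0$ let
\begin{align*}
g_1(y^{n+1})&=P_{C_1(x^n)}\big(g_1(y^n)-\rho_1f_1(y^n)\big),\tag{2.4a}\\
g_2(z^{n+1})&=P_{C_2(Ax^n)}\big(g_2(z^n)-\rho_2f_2(z^n)\big),\tag{2.4b}\\
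x^{n+1}&=x^n-a_n\big[\lambda_1(x^n-y^{n+1})+\lambda_2A^*(Ax^n-z^{n+1})
+\varepsilon_nx^n\big].\tag{2.4c}
\end{align*}

The second algorithm is a global search. It serves to show that convergence is possible,
and we claim no bound on its cost. Its selection rule adapts the leftmost path arguments
of recursion theory [17].

\head{Iterative algorithm 2.2.} Let $(u_l)_{l\ge1}$ be a dense sequence in $H_1$ and put
$\chi_l(x)=\lceil\, l\,\|x-u_l\|\,\rceil$. For $n\ge1$ proceed as follows.
\begin{enumerate}\itemsep0pt
\item For each $l\le n$, iterate the contractions of Lemma 2.1 to obtain points
$y_{l,n}$ and $z_{l,n}$ within distance $1/n$ of $T_1u_l$ and $T_2Au_l$, respectively.
\item Let $\Gamma_n$ be the set of $x\in H_1$ such that, for all $l\le n$,
\[
\|y_{l,n}-x\|\le q_1\|u_l-x\|+\tfrac1n,\qquad
\|z_{l,n}-Ax\|\le q_2\|Au_l-Ax\|+\tfrac1n.\tag{2.5}
\]
\item Let $x^n$ be a point of $\Gamma_n$ at which $(\chi_1,\dots,\chi_n)$ is
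lexicographically least. If $\Gamma_n=\emptyset$, let $x^n=0$.
\end{enumerate}
Step 1 needs finitely many evaluations, by (2.2) and the error estimate in the
contraction principle. Steps 2 and 3 need none. The minimum in Step 3 is attained
because the $\chi_l$ take nonnegative integer values.

\head{Definition 2.1.} An {\it algorithm} knows $H_1$, $H_2$, $A$ and the constants. At
each step it names an iterate in $H_1$ and asks for one value of $f_i$, $g_i$,
$g_i^{-1}$ or $(x,z)\mapsto P_{C_i(x)}(z)$. Both choices are arbitrary functions of the
earlier answers. In a {\it randomized algorithm} they may also depend on a seed drawn
from a probability space. We then require that, for any fixed data satisfying Assumption
2.1, the choices are measurable functions of the seed.

\vspace{.3cm}
Since iterates may be repeated, this covers every method that makes finitely many
evaluations per iteration, including the two above and that of [4].

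\head{3. Results}

\vspace{.3cm}
We begin with Iterative algorithm 2.1. Its analysis can take into account the directions
in which the sets are sensitive. Let $M_i$ be bounded linear operators on $H_i$ with
\[
\|P_{C_i(x)}(z)-P_{C_i(\bar x)}(z)\|\le\|M_i(x-\bar x)\|
\qquad\forall x,\bar x,z\in H_i.\tag{3.1}
\]
The choice $M_i=\nu_iI$ is always available. Define
\begin{gather*}
Q(d)=\lambda_1\big(\|d\|^2-\kappa_1^2\|M_1d\|^2\big)
+\lambda_2\big(\|Ad\|^2-\kappa_2^2\|M_2Ad\|^2\big),\qquad c=\frac{1-\theta}2,\\
L=1+\lambda_1(1+q_1)+\lambda_2(1+q_2)\|A\|^2,\qquad
K=\lambda_1\kappa_1\delta_1q_1+\lambda_2\kappa_2\delta_2q_2\|A\|^2 .
\end{gather*}

\head{Theorem 3.1.} {\it Let Assumption 2.1 and (3.1) hold, let $\Gamma\ne\emptyset$,
and let $\{x^n\}$ be generated by Iterative algorithm 2.1.
\begin{enumerate}
\item[(i)] Suppose that $Q(d)\ge2m\|d\|^2$ for some $m>0$ and all $d$. Take
$\varepsilon_n=0$ and $a_n=a$, where $0<a\le cm/(L(L+4K))$. Then $\Gamma$ is a single
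point $x^*$ and $\|x^n-x^*\|=O((1-am/2)^n)$.
\item[(ii)] Suppose that $Q\ge0$, and that either $\lambda_1\lambda_2>0$ or $Q(d)>0$
for all $d\ne0$. Take $\varepsilon_n=(n+1)^{-1/4}$ and $a_n=(n+1)^{-1/2}$. Then
$\{x^n\}$ converges strongly to the element of $\Gamma$ of least norm.
\end{enumerate}
With $M_i=\nu_iI$, part (i) applies in case (a) with $(\lambda_1,\lambda_2)=(1,0)$.
Part (ii) applies in case (b) with weights $(1,1)$, and in case (c) with weights $(0,1)$.}

\head{Proof.} In part (ii) put $m=0$. Let $R_1=I-T_1$, $R_2=(I-T_2)A$ and
$F=\lambda_1R_1+\lambda_2A^*R_2$. We use the identity
$2\ip{d-e}{d}=\|d-e\|^2+\|d\|^2-\|e\|^2$ with $(d,e)=(x-\bar x,T_1x-T_1\bar x)$ and with
$(d,e)=(Ax-A\bar x,T_2Ax-T_2A\bar x)$. Together with (2.3) and (3.1), it gives
\[
2\ip{Fx-F\bar x}{x-\bar x}\ge\sum_i\lambda_i\|R_ix-R_i\bar x\|^2+Q(x-\bar x).\tag{3.2}
\]
The map $F$ vanishes on $\Gamma$. Conversely, let $Fx=0$ and take $\bar x\in\Gamma$ in
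(3.2). Then $\lambda_iR_ix=0$ and $Q(x-\bar x)=0$, so $x\in\Gamma$ under each of our
hypotheses. Thus $F^{-1}(0)=\Gamma$.

The map $F_n=F+\varepsilon_nI$ is $L$-Lipschitz and $m_n$-strongly monotone, where
$m_n=m+\varepsilon_n\in(0,L]$. Let $s_n$ be its unique zero. Put $D_n=\|x^n-s_n\|$ and
\[
E_n=\lambda_1\kappa_1\|g_1(y^n)-g_1(T_1x^n)\|
+\lambda_2\kappa_2\|A\|\,\|g_2(z^n)-g_2(T_2Ax^n)\|.
\]
By (2.2) and Lemma 2.1, the bracket in (2.4c) differs from $F_nx^n$ by a vector of norm
at most $\theta E_n\le E_n$. Hence $\|x^{n+1}-x^n\|\le a_n(LD_n+E_n)$ and
\begin{align*}
\|x^{n+1}-s_n\|&\le\sqrt{1-2a_nm_n+a_n^2L^2}\;D_n+a_nE_n\\
&\le\big(1-a_nm_n+\tfrac12a_n^2L^2\big)D_n+a_nE_n.\tag{3.3}
\end{align*}
Since $g_i\circ T_i$ is $\delta_iq_i$-Lipschitz, Lemma 2.1 also gives
\[
E_{n+1}\le\theta E_n+K\|x^{n+1}-x^n\|\le(\theta+Ka_n)E_n+KLa_nD_n.\tag{3.4}
\]
The inequality $a_n\le cm_n/(L(L+4K))$ holds for all $n$ in (i) and for all large $n$ in
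(ii). It implies
\[
\theta+Ka_n\le1-c,\qquad a_nm_n\le c,\qquad a_n(L^2+4KL/c)\le m_n .
\]
Put $U_n=D_n+(2a_n/c)E_n$. As $a_{n+1}\le a_n$, (3.3) and (3.4) yield for these $n$
\begin{align*}
U_{n+1}&\le\Big(1-a_nm_n+\frac{a_n^2}2\Big(L^2+\frac{4KL}c\Big)\Big)D_n
+\Big(1-\frac c2\Big)\frac{2a_n}cE_n+\|s_{n+1}-s_n\|\\
&\le\big(1-\tfrac12a_nm_n\big)U_n+\|s_{n+1}-s_n\|.\tag{3.5}
\end{align*}
In (i) we have $s_n=x^*$ for all $n$, and the assertion follows.

For (ii) we use the following standard fact [18, Theorem 23.44]. If $F$ is maximally
monotone and has a zero, then the zero of $F+\varepsilon I$ converges strongly, as
$\varepsilon\downarrow0$, to the zero of $F$ of least norm. Our $F$ is monotone and
continuous on $H_1$, hence maximally monotone. So $\{s_n\}$ converges to the element of
$\Gamma$ of least norm. From $F_ns_{n+1}=(\varepsilon_n-\varepsilon_{n+1})s_{n+1}$ we get
\[
\|s_{n+1}-s_n\|\le\frac{\varepsilon_n-\varepsilon_{n+1}}{\varepsilon_n}\|s_{n+1}\|
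=O(1/n)=o(a_nm_n).
\]
Since $\sum a_nm_n=\infty$, (3.5) gives $U_n\to0$, and hence $D_n\to0$.\eop

\head{Example 3.1.} Let $H_1=H_2=Z\oplus Z$ for a Hilbert space $Z$, with points
$x=(x',x'')$, and let $f_i=g_i=I$, so that we may take $\kappa_i=1$. Let
$C_1(x)=G_1(x')+B_1$ and $C_2(x)=G_2(x'')+B_2$, where $G_i$ is $\nu_i$-Lipschitz and
$B_i$ is nonempty, closed and convex. Since $P_{v+B}(z)=z-(I-P_B)(z-v)$ is nonexpansive
in $v$, (3.1) holds with $M_1d=(\nu_1d',0)$ and $M_2d=(0,\nu_2d'')$. For
$Ax=(\nu_1\nu_2x',x'')$ and $(\lambda_1,\lambda_2)=(\nu_2^2,1)$ we find
$Q(d)=\nu_2^2\|d'\|^2+\|d''\|^2$. So Theorem 3.1(i) gives linear convergence whenever
$\Gamma\neq\emptyset$, however large $q_1$ and $q_2$ are.

\vspace{.3cm}
From now on only Assumption 2.1 is imposed. We first show that each of (a)--(e) is
sufficient.

\head{Theorem 3.2.} {\it Let $H_1$ be separable, let Assumption 2.1 hold and let
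$\Gamma\ne\emptyset$. If one of (a)--(e) holds, or if $\dim H_1<\infty$, then the
sequence generated by Iterative algorithm 2.2 converges strongly to a point of $\Gamma$.}

\head{Proof.} By Lemma 2.1, $\Gamma\subseteq\Gamma_n$ for every $n$. We claim that
\[
v_k\in\Gamma_{n_k},\quad n_k\to\infty,\quad v_k\rightharpoonup v
\qquad\Longrightarrow\qquad v\in\Gamma.\tag{3.6}
\]
Passing to a subsequence, assume that $\|v_k-v\|\to r$ and $\|Av_k-Av\|\to s$. Then
$\|w-v_k\|^2\to\|w-v\|^2+r^2$ for every $w\in H_1$, and similarly in $H_2$. For fixed
$l$, the limit in (2.5) gives
\begin{align*}
\|T_1u_l-v\|^2+r^2&\le q_1^2\big(\|u_l-v\|^2+r^2\big),\\
\|T_2Au_l-Av\|^2+s^2&\le q_2^2\big(\|Au_l-Av\|^2+s^2\big).
\end{align*}
Letting $u_l$ tend to $v$, we obtain
\[
\|T_1v-v\|^2\le(q_1^2-1)r^2,\qquad \|T_2Av-Av\|^2\le(q_2^2-1)s^2.\tag{3.7}
\]
Fix $\bar x\in\Gamma$ and consider the cases in turn.
\begin{enumerate}\itemsep0pt
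\item[(a)] Both $v$ and $\bar x$ are fixed by the contraction $T_1$, so $v=\bar x$.
\item[(b)] Both right-hand sides in (3.7) are nonpositive.
\item[(c)] Both $Av$ and $A\bar x$ are fixed by the contraction $T_2$. So $Av=A\bar x$,
and $v=\bar x$.
\item[(d)] Compactness gives $s=0$, so both right-hand sides vanish.
\item[(e)] The second inequality forces $s=0$. As $A$ is bounded below on
$(\ker A)^\perp$, the component of $v_k-v$ in that subspace tends to $0$. So does the
component in the finite-dimensional space $\ker A$. Hence $r=0$ as well.
\end{enumerate}
If $\dim H_1<\infty$, then again $r=s=0$. This proves (3.6). In particular, $\Gamma$ is
weakly sequentially closed.

Put $\Sigma_0=\Gamma$ and, recursively,
\[
\gamma_l=\min_{\Sigma_{l-1}}\chi_l,\qquad
\Sigma_l=\{x\in\Sigma_{l-1}:\chi_l(x)\le\gamma_l\}.
\]
The nonempty sublevel sets of $\chi_l$ are closed balls, possibly of radius zero. So the
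sets $\Sigma_l$, $l\ge1$, are nonempty, bounded, weakly sequentially closed and
decreasing. They therefore have a common point $x^*\in\Gamma$, and
$\chi_l(x^*)=\gamma_l$ for all $l$.

We show by induction on $l$ that $\chi_l(x^n)=\gamma_l$ for all large $n$. Assume this
for all smaller indices. Since $x^*\in\Gamma_n$, the choice of $x^n$ gives
$\chi_l(x^n)\le\gamma_l$ for all large $n$. Suppose that $\chi_l(x^n)\le\gamma_l-1$ for
infinitely many $n$. These points are bounded, so a subsequence converges weakly to some
$v$. By (3.6) and the induction hypothesis, $v\in\Sigma_{l-1}$. Also
$\chi_l(v)\le\gamma_l-1$, which contradicts the definition of $\gamma_l$.

It follows that, for every $l$,
\[
\limsup_{n\to\infty}\|x^n-x^*\|\le\frac{\gamma_l}{l}+\|u_l-x^*\|\le2\|u_l-x^*\|+\frac1l .
\]
Every tail of $(u_l)$ is dense, so the right-hand side can be made arbitrarily
small.\eop

\vspace{.3cm}
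We now show that the list (a)--(e) is complete.

\head{Theorem 3.3.} {\it Let $H_1$ be separable and infinite-dimensional, and suppose
that none of (a)--(e) holds. For every randomized algorithm and every $\eta>0$ there are
data satisfying Assumption 2.1 such that $\Gamma$ is a single point, and the iterates
converge weakly to this point with probability at most $\eta$. The data can be chosen
with $f_i$ linear, $g_i=\delta_iI$, and each $C_i(x)$ a translate of a fixed closed
subspace of $H_i$.}

\vspace{.3cm}
The proof rests on two lemmas. The first realizes a prescribed map as $T_i$. It uses a
rotation, as does the planar example in [7, Theorem 3.6]. We omit the index $i$.

\head{Lemma 3.1.} {\it Let $W$ be a closed subspace of $H$ that admits a linear isometry
$J$ into $W^\perp$, and let $g=\delta I$. There are a linear map $f$ and a closed
subspace $V$ with the following property. For every $q$-Lipschitz map $S:W\to W$, the
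data $f$, $g$ and $C(x)=\delta S(P_Wx)+V$ satisfy Assumption 2.1, and $T=S\circ P_W$.}

\head{Proof.} Choose $\omega$ with $\cos\omega=\alpha/(\beta\delta)$. Let $R$ be the
orthogonal operator that is the identity on $(W\oplus JW)^\perp$ and satisfies
\[
Rw=(\cos\omega)w+(\sin\omega)Jw,\qquad RJw=-(\sin\omega)w+(\cos\omega)Jw\qquad(w\in W).
\]
Put $f=\beta R$ and $V=(RW)^\perp$. Since $\ip{Rd}{d}\ge(\cos\omega)\|d\|^2$, the
conditions on $f$ and $g$ hold. For $w\in W$ we have $P_{RW}w=(\cos\omega)Rw$. Hence
\[
P_{C(x)}(z)=P_Vz+\kappa^{-1}RS(P_Wx),\tag{3.8}
\]
which is $\nu$-Lipschitz in $x$. Finally, $y=S(P_Wx)$ satisfies $C(x)=g(y)+V$ and
$f(y)\perp V$, so $Tx=y$.\eop

\vspace{.3cm}
The second lemma hides the zero of a Lipschitz function. We keep $N$ candidate zeros. At
each stage we promote one that the algorithm is unlikely to be approaching, and push
those of higher index far away. This bookkeeping is borrowed from the priority method
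of recursion theory [17].

\head{Lemma 3.2.} {\it Let $X$ be a Hilbert space with orthonormal basis
$e_0,e_1,\dots$, let $Y$ be a Hilbert space, and let $B:X\to Y$ be bounded and linear.
Suppose that either $Y=\{0\}$, or
\[
Be_0=0,\qquad Be_n\ne0\ \ (n\ge1),\qquad Be_n\to0 .
\]
Let $\mu,\eta>0$. Consider a randomized procedure that acts on pairs of $\mu$-Lipschitz
maps $\phi:X\to\mathbb R$, $\psi:Y\to Y$. At step $k\ge1$ it selects
$(u^k,w^k,\tau^k)\in X\times Y\times\mathbb R$ as a function of the seed and of the
values $\phi(u^l),\psi(w^l)$, $l<k$. For each fixed pair, let the selections be
measurable in the seed. Then there is a pair for which $\phi$ has exactly one zero $s$,
$\psi(Bs)=Bs$, and $\Prob(\tau^k\to\ip{s}{e_0})\le\eta$.}

\head{Proof.} Fix an integer $N\ge2/\eta$ and put $\eta_k=2^{-k-3}\eta$. For each
$k\ge0$ we construct:
\begin{itemize}\itemsep0pt
\item a point $p_k\in X$ orthogonal to $e_0$, with image $b_k=Bp_k$;
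\item integers $t_{1,k}<\dots<t_{N,k}$ and positive numbers $h_{1,k},\dots,h_{N,k}$;
\item a $\mu(1-2^{-k})$-Lipschitz map $\psi_k:Y\to Y$ with $\psi_k(b_k)=b_k$;
\item an event $\Omega_k$.
\end{itemize}
In the Hilbert space $X\oplus\mathbb R$ put
\[
\zeta_{j,k}=(p_k+t_{j,k}e_0,\ h_{j,k}),\qquad
\phi_k(u)=\mu\min_{j\le N,\ l\le k}\|(u,0)-\zeta_{j,l}\|.
\]
By {\it run $k$} we mean the run of the procedure on $(\phi_k,\psi_k)$. We maintain the
property
\[
\text{on $\Omega_k$, the points $w^1,\dots,w^k$ of run $k$ differ from $b_k$.}\tag{3.9}
\]
If $Y=\{0\}$, then every $\psi_k$ is zero and all requirements on the points $w^l$ are
to be omitted. We start with $p_0=0$, $t_{j,0}=j$, $h_{j,0}=1$, $\psi_0=0$, and the sure
event $\Omega_0$.

\vspace{.2cm}
{\it The step from $k$ to $k+1$.} Here $u^l,w^l,\tau^l$ refer to run $k$. The $N$ events
$\{|\tau^{k+1}-t_{j,k}|<\frac12\}$ are disjoint. So we can choose $j_k$ such that
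\[
\mathcal E_k=\{|\tau^{k+1}-t_{j_k,k}|<\tfrac12\}\quad\text{satisfies}\quad
\Prob(\mathcal E_k)\le1/N.\tag{3.10}
\]
By (3.9) there is $\varrho>0$ such that the event
\[
\Omega_k'=\Omega_k\cap\{\|w^l-b_k\|>2\varrho\text{ for all }l\le k\}
\]
has probability at least $\Prob(\Omega_k)-\eta_k$. Let $r_k=h_{j_k,k}$. For an integer
$n\ge1$, to be chosen below, define
\begin{gather*}
p_{k+1}=p_k+r_ke_n,\qquad
h_{j,k+1}=\begin{cases}r_k/2,&j=j_k,\\ h_{j,k},&j\ne j_k,\end{cases}\qquad
t_{j,k+1}=\begin{cases}t_{j,k},&j\le j_k,\\ t_{j,k}+n,&j>j_k,\end{cases}\\
\psi_{k+1}(w)=\psi_k(w)+\max\Big\{0,\,1-\frac{\|w-b_{k+1}\|}{\varrho}\Big\}
\big(b_{k+1}-\psi_k(b_{k+1})\big).
\end{gather*}
Then $\psi_{k+1}(b_{k+1})=b_{k+1}$. Let $\Omega_{k+1}$ be the part of $\Omega_k$ on which
\[
\begin{gathered}
\phi_{k+1}(u^l)=\phi_k(u^l)\ \text{ and }\ \psi_{k+1}(w^l)=\psi_k(w^l)\quad(l\le k),\\
w^l\ne b_{k+1}\quad(l\le k+1).
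\end{gathered}\tag{3.11}
\]
On $\Omega_{k+1}$, runs $k$ and $k+1$ make the same selections in steps $1,\dots,k+1$.
Hence (3.9) holds for $k+1$.

To choose $n$, we examine the limit $n\to\infty$. Fix $u\in X$. Since
$e_n\rightharpoonup0$,
\[
\|(u,0)-\zeta_{j,k+1}\|^2-\|(u,0)-\zeta_{j,k}\|^2\longrightarrow
\begin{cases}r_k^2,&j<j_k,\\ r_k^2/4,&j=j_k,\\ +\infty,&j>j_k.\end{cases}
\]
All three limits are positive, so $\phi_{k+1}(u)=\phi_k(u)$ for all large $n$. Next,
$b_{k+1}-b_k=r_kBe_n$ is nonzero and tends to $0$. So each fixed $w$ differs from
$b_{k+1}$ for all large $n$. Moreover, for large $n$ we have $\psi_{k+1}(w)=\psi_k(w)$
whenever $\|w-b_k\|>2\varrho$. Thus every seed in $\Omega_k'$ belongs to $\Omega_{k+1}$
for all large $n$. By Fatou's lemma,
\[
\Prob(\Omega_{k+1})\ge\Prob(\Omega_k)-2\eta_k\tag{3.12}
\]
for all large $n$. Finally, $b_{k+1}-\psi_k(b_{k+1})\to b_k-\psi_k(b_k)=0$. So for large
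$n$ both the supremum norm and the Lipschitz constant of $\psi_{k+1}-\psi_k$ are at most
$\mu2^{-k-1}$. We fix an $n$ for which these bounds and (3.12) hold. It does not depend
on the seed.

\vspace{.2cm}
{\it The limit pair.} For each $j$, the numbers $r_k$ with $j_k=j$ are successively
$1,\frac12,\frac14,\dots$. Hence $\sum r_k\le2N$, and $p_k$ converges to some
$p\perp e_0$. The maps $\psi_k$ converge uniformly to a $\mu$-Lipschitz map $\psi$, and
$\psi(Bp)=Bp$. The functions $\phi_k$ decrease to the $\mu$-Lipschitz function
\[
\phi(u)=\mu\inf_{j,k}\|(u,0)-\zeta_{j,k}\|.
\]
All $h_{j,k}$ are positive, so $\phi(u)=0$ exactly when $(u,0)$ is a cluster point of one
of the $N$ sequences $(\zeta_{j,k})_k$. Let $j^*$ be the least index that equals $j_k$
for infinitely many $k$. If $j<j^*$, then $h_{j,k}$ is eventually a positive constant.
If $j>j^*$, then $t_{j,k}\to\infty$. For $j=j^*$, we have $h_{j,k}\to0$, and $t_{j,k}$
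is eventually a constant $t^*$. Therefore $s=p+t^*e_0$ is the only zero of $\phi$. It
satisfies $\ip{s}{e_0}=t^*$ and $Bs=Bp=\psi(Bs)$.

By (3.12), the event $\Omega_\infty=\bigcap\Omega_k$ has probability at least $1-\eta/2$.
On this event, (3.11) shows that the selection at step $l$ is the same in all runs
$k\ge l-1$, and that $\phi_k(u^l)$ and $\psi_k(w^l)$ do not depend on $k\ge l$. These
values therefore equal $\phi(u^l)$ and $\psi(w^l)$. So on $\Omega_\infty$, for every
$k$, the run on $(\phi,\psi)$ makes the same selections as run $k$ in steps
$1,\dots,k+1$.

Consequently, a seed in $\Omega_\infty$ for which $\tau^k\to t^*$ in the run on
$(\phi,\psi)$ lies in $\mathcal E_k$ for all large $k$ with $j_k=j^*$. By (3.10) and
Fatou's lemma, such seeds have probability at most $1/N$. Hence
$\Prob(\tau^k\to t^*)\le1/N+\eta/2\le\eta$.\eop

\head{Proof of Theorem 3.3.} Since (a)--(e) all fail, one of the following holds:
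\begin{enumerate}\itemsep0pt
\item[(I)] $q_1>1$ and $\dim\ker A=\infty$;
\item[(II)] $q_1>1$, $q_2\ge1$ and $\dim\ker A<\infty$;
\item[(III)] $q_1>1$, $q_2<1$, $0<\dim\ker A<\infty$, and the range of $A$ is not closed;
\item[(IV)] $q_1=1$, $q_2>1$ and $A$ is not compact.
\end{enumerate}

We first choose an orthonormal sequence $v_0,v_1,\dots$ in $H_1$ with mutually
orthogonal images under $A$. In case (I) we take it in $\ker A$. In the other cases we
choose recursively a unit vector $v_n$ orthogonal to $v_l$ and $A^*Av_l$ for all $l<n$.
In (II) and (III) we also require $v_n\perp\ker A$, so that $Av_n\ne0$. These
orthogonality conditions define a closed subspace $Z_n$ of finite codimension.

In (III), $A$ is not bounded below on $Z_n$. Otherwise its range would be the sum of a
closed subspace and a finite-dimensional one, and hence closed. So we can arrange
$\|Av_n\|\le2^{-n}$. In (IV), let $2d_0>0$ be the distance from $A$ to the compact
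operators. As $A-AP_{Z_n}$ has finite rank, $\|AP_{Z_n}\|\ge2d_0$, and we can arrange
$\|Av_n\|\ge d_0$.

Put $e_n=v_{2n}$, except that in (III) we let $e_0$ be a unit vector of $\ker A$. Let
$W_1$ be the closed span of the $e_n$, and let $W_2$ be the closure of $AW_1$. Both
spaces are separable. The vectors $v_{2n+1}$ show that $W_1^\perp$ is
infinite-dimensional. In (I) we have $W_2=\{0\}$, and otherwise the vectors $Av_{2n+1}$
show that $W_2^\perp$ is infinite-dimensional. So Lemma 3.1 applies to $W_1$ and $W_2$.
For $q_i$-Lipschitz maps $S_i:W_i\to W_i$ it provides data with
\[
\Gamma=\{u\in W_1:\ S_1u=u,\ S_2Au=Au\}.\tag{3.13}
\]

We apply Lemma 3.2 with $X=W_1$. In (III) we take $Y=W_2$ and $B=A|_{W_1}$. In the other
cases we take $Y=\{0\}$. To a pair $(\phi,\psi)$ we assign the maps
\[
\begin{array}{lll}
S_1u=u-\phi(u)e_0,\quad & S_2w=w & \text{in (I) and (II)},\\[2pt]
S_1u=u-\phi(u)e_0, & S_2w=\psi(w) & \text{in (III)},\\[2pt]
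S_1u=u, & S_2w=w-\phi(A_0^{-1}w)Ae_0\quad & \text{in (IV)}.
\end{array}
\]
Here $A_0:W_1\to W_2$ is the restriction of $A$, which in (IV) is an isomorphism with
$\|A_0^{-1}\|\le1/d_0$. In each case there is $\mu>0$ such that $S_i$ is $q_i$-Lipschitz
for every $\mu$-Lipschitz pair.

The maps $f_i$ and $g_i$ do not depend on the pair. By (3.8), each projection is
determined by at most one value of $\phi$ or $\psi$. So the given algorithm, with
iterates $x^k$, defines a procedure as in Lemma 3.2 with $\tau^k=\ip{x^k}{e_0}$. For the
pair supplied by that lemma, (3.13) gives $\Gamma=\{s\}$. Weak convergence of $x^k$ to
$s$ implies $\tau^k\to\ip{s}{e_0}$, and this has probability at most $\eta$.\eop

\vspace{.3cm}
Theorems 3.2 and 3.3 together give the characterization announced in Section 1.

\head{Corollary 3.1.} {\it Let $H_1$ be separable and infinite-dimensional, and fix $A$
and the constants. Consider all solvable instances of SpGQVIP(1.2a-b) that satisfy
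Assumption 2.1. The following are equivalent.
\begin{enumerate}\itemsep0pt
\item[(i)] Some deterministic algorithm converges strongly to a solution of every instance.
\item[(ii)] For some $\eta>0$, some randomized algorithm converges weakly to a solution of
every instance with probability at least $\eta$.
\item[(iii)] One of (a)--(e) holds.
\end{enumerate}
The same is true if, as in [4], $g_i-I$ is also required to be $\sigma_i$-strongly
monotone, where $0<\sigma_i\le\delta_i-1$.}

\vspace{.3cm}
For $\delta_i=1$, the data in Theorem 3.3 have $g_i=I$. This settles SpQVIP.

\head{Corollary 3.2.} {\it The equivalence of (i)--(iii) also holds for the solvable
instances of SpQVIP that satisfy Assumption 2.1 with $\delta_i=1$.}

\vspace{.3cm}
Finally, take $A=0$, $g_i=I$, and a fixed second inequality that is solved by $0$. Cases
(a) and (b) of Theorem 3.1, and case (I) in the proof of Theorem 3.3, give the result for
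a single inequality.

\head{Corollary 3.3.} {\it Let $H_1$ be separable and infinite-dimensional. An algorithm
converging strongly to a solution of every solvable QVIP(1.1) with constants
$\alpha_1\le\beta_1$ and $\nu_1$ exists if and only if $\nu_1\beta_1\le\alpha_1$.}

\head{Remark 3.1.} We compare with [4, Theorem 3.1], using its notation for
$k_1,\theta_1,\theta_2,\rho_1$. Its conditions, read with $k_1>0$ as its proof requires,
give $\theta_1(1+2\theta_2)<1$, where
\[
\theta_1=\frac{\sqrt{\delta_1^2-2\rho_1\alpha_1+\rho_1^2\beta_1^2}+\nu_1}
{\sqrt{2\sigma_1+1}} .
\]
The radicand in the numerator is at least $\delta_1^2-\kappa_1^{-2}$, and
$\sqrt{2\sigma_1+1}\le1+\sigma_1\le\delta_1$. Hence $\theta_1<1$ implies
\[
\nu_1<\delta_1-\sqrt{\delta_1^2-\kappa_1^{-2}}\le\frac{1}{\kappa_1^2\delta_1},
\]
and so $q_1<\alpha_1/(\beta_1\delta_1)\le1$. Thus every problem covered by that theorem
belongs to case (a), where Iterative algorithm 2.1 converges linearly. We do not claim
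that the iteration of [4] itself converges in the larger range.

\head{Remark 3.2.} Theorem 3.3 concerns the whole class described by Assumption 2.1.
Further structure can restore convergence, as Example 3.1 and the gradient case in [7]
show. We leave open the corresponding characterization for general operators $M_i$ in
(3.1).

\head{References}
\begin{enumerate}\itemsep0pt
\item Stampacchia, G: Formes bilin\'eaires coercitives sur les ensembles convexes.
C.R. Acad. Sci. Paris {\bf 258}, 4413-4416 (1964)
\item Bensoussan, A, Goursat, M, Lions, JL: Contr\^ole impulsionnel et in\'equations
quasi-variationnelles stationnaires. C.R. Acad. Sci. Paris {\bf 276}, 1279-1284 (1973)
\item Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality
problem. Numer. Algorithms {\bf 59}, 301-323 (2012)
\item Kazmi, KR: Split general quasi-variational inequality problem. arXiv:1308.2750 (2013)
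\item Noor, MA, Oettli, W: On general nonlinear complementarity problems and
quasi-equilibria. Le Matematiche {\bf 49}, 313-331 (1994)
\item Nesterov, Y, Scrimali, L: Solving strongly monotone variational and
quasi-variational inequalities. Discrete Contin. Dyn. Syst. {\bf 31}, 1383-1396 (2011)
\item Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption:
uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
\item Yao, Y, Jolaoso, LO, Shehu, Y: Linear convergence results for inertial type
projection algorithm for quasi-variational inequalities. arXiv:2404.13912 (2024)
\item Jardim, M, Sagastiz\'abal, C, Solodov, M: Solving quasi-variational inequalities
using the progressive decoupling of linkages. arXiv:2608.27694 (2026)
\item Censor, Y, Segal, A: The split common fixed point problem for directed operators.
J. Convex Anal. {\bf 16}, 587-600 (2009)
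\item Byrne, C, Censor, Y, Gibali, A, Reich, S: The split common null point problem.
J. Nonlinear Convex Anal. {\bf 13}, 759-775 (2012)
\item Hirsch, MD, Papadimitriou, CH, Vavasis, SA: Exponential lower bounds for finding
Brouwer fixed points. J. Complexity {\bf 5}, 379-416 (1989)
\item Ben-Artzi, J, Colbrook, MJ, Hansen, AC, Nevanlinna, O, Seidel, M: Computing spectra
-- on the solvability complexity index hierarchy and towers of algorithms.
arXiv:1508.03280 (2015)
\item Neumann, E: Computational problems in metric fixed point theory and their Weihrauch
degrees. arXiv:1506.05127 (2015)
\item Bakushinskii, AB, Polyak, BT: On the solution of variational inequalities.
Soviet Math. Dokl. {\bf 15}, 1705-1710 (1974)
\item Bruck, RE: A strongly convergent iterative solution of $0\in U(x)$ for a maximal
monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. {\bf 48}, 114-126 (1974)
\item Soare, RI: Recursively Enumerable Sets and Degrees. Springer, Berlin, 1987
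\item Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert
Spaces. Springer, New York, 2011
\end{enumerate}

\end{document}
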